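\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\la}{\lambda}
\newcommand{\pa}{\partial}

\begin{document}

\title{\bf Observability Estimate for Stochastic Hyperbolic Equations with $L^p$ Potentials and Its Optimality for Systems When $p\ge n+4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study the boundary observability of stochastic hyperbolic equations in dimension $n\ge2$, with a random potential of norm $r$ in $L^\infty(0,T;L^p)$. Under a pseudoconvexity condition and a condition on the observation time, the observability constant is known to grow at most like $\exp(Cr^{2p/(3p-2n)})$. Under the same conditions, we lower this exponent for every $p\in(n,\infty)$, both for scalar equations and for systems. For $p\ge n+4$ the new exponent is $2p/(3p-n+1)$, and we prove that it is optimal for systems of a fixed size depending only on $n$. Optimality for scalar equations, and for $p<n+4$, is left open.
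\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B07, 60H15, 35L05.

\medskip
\noindent{\bf Key Words}. Stochastic hyperbolic equation, observability constant, unbounded potential, Carleman estimate, Wolff's lemma.

\section{Introduction}

Fix $n\ge2$, $T>0$ and a bounded domain $G\subset\R^n$ whose boundary $\Gamma$ is of class $C^2$, with outward unit normal $\nu$. For the set $\Gamma_0\subset\Gamma$ defined in \eqref{G0} below, write
$$
Q=(0,T)\times G,\qquad \Sigma=(0,T)\times\Gamma,\qquad \Sigma_0=(0,T)\times\Gamma_0 .
$$
We work on a complete filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\mathbb P)$ carrying a real Brownian motion $B$. The subscript $\cF$ marks spaces of adapted processes. The real matrix $(b^{ij})$ is symmetric and positive definite on $\overline G$, with entries in $C^1(\overline G)$.

Consider the equation
\begin{equation}\label{sys}
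\left\{\begin{array}{ll}
\displaystyle dz_t-\sum_{i,j}(b^{ij}z_{x_i})_{x_j}dt=(b_1z_t+b_2\cdot\nabla z+b_3z+f)dt+(b_4z+g)dB(t)&\mbox{in }Q,\\
z=0&\mbox{on }\Sigma,\\
z(0)=z_0,\quad z_t(0)=z_1&\mbox{in }G.
\end{array}\right.
\end{equation}
The unknown takes values in $\R^N$, so that $N=1$ is the scalar case. The lower order coefficients are matrices, measured in the operator norm. We omit target spaces from the notation. We assume that $(z_0,z_1)\in L^2(\Omega,\cF_0,\mathbb P;H_0^1(G)\times L^2(G))$, that $f,g\in L^2_\cF(0,T;L^2(G))$, and that
$$
r_1=\sum_{i=1,2,4}|b_i|_{L^\infty_\cF(0,T;L^\infty(G))}<\infty,\qquad
r_2=|b_3|_{L^\infty_\cF(0,T;L^p(G))}<\infty .
$$
As in \cite{Lu}, solutions are weak solutions in
$$
L^2_\cF(\Omega;C([0,T];H^1_0(G)))\cap L^2_\cF(\Omega;C^1([0,T];L^2(G))).
$$

Our geometric assumptions are those of \cite{Lu}.

\begin{condition}\label{c1}
There are a positive function $d\in C^2(\overline G)$ without critical points and a number $\mu_0>0$ such that, for all $(x,\xi)\in\overline G\times\R^n$,
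$$
\sum_{i,j,i',j'}\Big[2b^{ij'}(b^{i'j}d_{x_{i'}})_{x_{j'}}-b^{ij}_{x_{j'}}b^{i'j'}d_{x_{i'}}\Big]\xi_i\xi_j\ge\mu_0\sum_{i,j}b^{ij}\xi_i\xi_j .
$$
\end{condition}

\begin{condition}\label{c2}
With $R_1=(\max_{\overline G}d)^{1/2}$, one has $\sum_{i,j}b^{ij}d_{x_i}d_{x_j}\ge4R_1^2$ on $\overline G$, and there is a number $c_1$ such that
$$
(2R_1/T)^2<c_1<2R_1/T,\qquad 4c_1<\mu_0 .
$$
\end{condition}

The observation is made on
\begin{equation}\label{G0}
\Gamma_0=\Big\{x\in\Gamma:\ \sum_{i,j}b^{ij}d_{x_i}\nu^j>0\Big\}.
\end{equation}
We ask for which exponents $\gamma$ all solutions of \eqref{sys} satisfy
\begin{equation}\label{obs}
\begin{aligned}
&|(z_0,z_1)|_{L^2(\Omega;H_0^1(G)\times L^2(G))}\\
&\le e^{C(1+r_1^2+r_2^{\gamma})}\Big(|\pa_\nu z|_{L^2_\cF(0,T;L^2(\Gamma_0))}+|f|_{L^2_\cF(0,T;L^2(G))}+|g|_{L^2_\cF(0,T;L^2(G))}\Big).
\end{aligned}
\end{equation}
For scalar equations, L\"u \cite[Theorem 1.1]{Lu} obtained \eqref{obs} with the exponent
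$$
\gamma_0=\frac1{3/2-n/p}=\frac{2p}{3p-2n}.
$$

For $p\ge n+1$, put
\begin{equation}\label{beta}
\beta(p)=\min\Big\{2p-n-1,\ \frac{7p-3n-2}4,\ \frac{3p-n+1}2\Big\}.
\end{equation}
The minimum is the first entry on $[n+1,n+2]$, the second on $[n+2,n+4]$, and the third on $[n+4,\infty)$. Our first result is the following estimate.

\begin{theorem}\label{t1}
Assume Conditions \ref{c1} and \ref{c2}, and let $2\le n<p<\infty$. If $p\ge n+1$, let $\beta=\beta(p)$. If $p<n+1$, let $\beta$ be any positive number smaller than $\frac n2+\frac{(n+2)(p-n)}2$. Then \eqref{obs} holds with $\gamma=p/\beta$. In particular, it holds with
$$
\gamma=\frac{2p}{3p-n+1}\qquad\mbox{if }p\ge n+4 .
$$
The constant $C$ depends only on $G$, $T$, $(b^{ij})$, $d$, $c_1$, $p$ and $\beta$. It does not depend on $N\ge1$.
\end{theorem}

Our second result is a lower bound, which matches Theorem \ref{t1} for $p\ge n+4$.

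\begin{theorem}\label{t2}
For each $n\ge2$ there is an integer $N=N(n)$ with the following property. Let $G$ be a bounded $C^2$ domain and $T>0$. For every large $\la$ there are a deterministic potential $V_\la\in L^\infty(Q;\R^{N\times N})$ and a nonzero finite energy solution of
$$
z_{tt}-\Delta z=V_\la z\ \mbox{ in }Q,\qquad z=0\ \mbox{ on }\Sigma,
$$
such that, with $C=C(G,T)$,
\begin{gather}
|V_\la|_{L^\infty(0,T;L^p(G))}\le C\la^{\frac32-\frac{n-1}{2p}}(\log\la)^5\qquad(n\le p\le\infty),\label{Vnorm}\\
|\pa_\nu z|_{L^2(\Sigma)}\le e^{-\la/4}|(z(0),z_t(0))|_{H_0^1(G)\times L^2(G)}.\label{small}
\end{gather}
Consequently, for this $N$ and $(b^{ij})=I$, inequality \eqref{obs} is false for every $\gamma<2p/(3p-n+1)$, even if the whole boundary is observed.
\end{theorem}

\begin{remark}
Each entry in \eqref{beta} exceeds $3p/2-n$. So does $\frac n2+\frac{(n+2)(p-n)}2$ for $p>n$. Hence Theorem \ref{t1} improves on $\gamma_0$ for every $p\in(n,\infty)$. For $n=3$ and $p=4,5,7$, the exponents $\frac43,\frac{10}9,\frac{14}{15}$ become $1,\frac56,\frac{14}{19}$. The new exponent is less than $1$ for $p>n+1$, whereas $\gamma_0<1$ requires $p>2n$.
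\end{remark}

\begin{remark}
Theorem \ref{t1} includes the scalar equation of \cite{Lu}, but Theorem \ref{t2} concerns systems only. We do not claim that Theorem \ref{t1} is optimal when $N=1$ or $p<n+4$.
\end{remark}

The exponent $\gamma_0$ comes from the deterministic work of Duyckaerts, Zhang and Zuazua \cite{DZZ}. Using Meshkov's example \cite{Me}, they also showed that its value $2/3$ at $p=\infty$ is optimal for wave systems in even dimensions. Carleman and observability estimates for stochastic wave equations were obtained by Zhang \cite{Zh} and developed in \cite{Lu,FLLZ}. Recent papers treat unique continuation \cite{LL}, the reduction of stochastic controllability to samplewise problems \cite{LW}, and geometric conditions for waves with time dependent potentials \cite{LLZ}. We know of no earlier improvement of $\gamma_0$ in the present setting. As far as we know, both theorems are new for finite $p$ even for deterministic equations.

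More is known for elliptic equations. There, $L^p$ Carleman estimates give quantitative unique continuation with the exponent $(\frac32-\frac{3n-2}{4p})^{-1}$ for $p\ge n\ge3$; see Davey \cite{Da} and Caro, Ervedoza and Thabouti \cite{CET}. The latter paper makes quantitative, in the interior of the domain, Wolff's method \cite{Wo} of choosing the Carleman weight according to the solution.

We also borrow Wolff's method. His lemma provides many linear perturbations of the weight for which the weighted source concentrates on disjoint convex sets. On one of these sets the potential is small. Our main step, Proposition \ref{p1}, turns this concentration into an $L^s$ bound with a gain given by the volume of the set. It uses only an $L^2$ Carleman estimate, and therefore holds up to the boundary and for $C^1$ coefficients. The selected weight depends on the whole sample path and cannot be used in It\^o's formula. We therefore remove the noise first, by subtracting a strongly damped stochastic wave.

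Section 2 contains the auxiliary estimates. Theorems \ref{t1} and \ref{t2} are proved in Sections 3 and 4. Section 5 lists what remains open.

\section{Some Preliminaries}

Write $D=n+1$, $X=(t,x)\in\R^D$ and $\pa=(\pa_t,\nabla)$. Let $a=(a^{\alpha\alpha'})$ be the block diagonal matrix with blocks $-1$ and $(b^{ij})$, and let $a(\cdot,\cdot)$ be its bilinear form. We identify $\nu$ with $(0,\nu)$ and sum over repeated Greek indices. Set
$$
Pu=u_{tt}-\sum_{i,j}(b^{ij}u_{x_i})_{x_j}=-\pa_\alpha(a^{\alpha\alpha'}\pa_{\alpha'}u).
$$
The norms of $L^2(Q)$, $L^2(\Sigma)$ and $L^2(\Sigma_0)$ are $\|\cdot\|$, $\|\cdot\|_\Sigma$ and $\|\cdot\|_{\Sigma_0}$. The parameter $\la$ is always large. The positive constants $c,C$ do not depend on $\la$, on the solution or on the lower order coefficients. We write $A\approx A'$ for $cA\le A'\le CA$.

The normal derivative of a finite energy solution is square integrable and depends linearly and continuously on the data \cite[Proposition 2.1]{Lu}. For $n<q\le\infty$, $\omega\ge1$ and $v\in H_0^1(G)$, the H\"older and Gagliardo--Nirenberg inequalities give
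\begin{equation}\label{GN}
|Vv|_{L^2(G)}\le C|V|_{L^q(G)}\,\omega^{n/q-1}\big(|\nabla v|_{L^2(G)}+\omega|v|_{L^2(G)}\big).
\end{equation}

First we recall the energy estimate; compare \cite[Proposition 2.2]{Lu}.

\begin{lemma}\label{energy}
Let $n<p\le\infty$, let $z$ solve \eqref{sys}, and put $\mathcal E(t)=\E|\pa z(t)|^2_{L^2(G)}$ and $r_0=1+r_1^2+r_2^{1/(2-n/p)}$. Then
$$
\mathcal E(t)\le e^{Cr_0}\big(\mathcal E(s)+\E\|f\|^2+\E\|g\|^2\big)\qquad(0\le s,t\le T).
$$
\end{lemma}

\begin{proof}
Let $\omega=1+r_2^{1/(2-n/p)}$ and
$$
\widetilde{\mathcal E}=\E\int_G\Big(|z_t|^2+\sum_{i,j} b^{ij}z_{x_i}\cdot z_{x_j}+\omega^2|z|^2\Big)dx .
$$
It\^o's formula and \eqref{GN} give $|\widetilde{\mathcal E}'|\le Cr_0\widetilde{\mathcal E}+C\E(|f|_{L^2(G)}^2+|g|_{L^2(G)}^2)$. Apply Gronwall's inequality in either time direction, and note that $c\mathcal E\le\widetilde{\mathcal E}\le C\omega^2\mathcal E$.
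\end{proof}

Next we introduce a family of weights. Take $d_0\in C^2(\overline G)$ with $d_0=0$ and $\pa_\nu d_0<0$ on $\Gamma$. For $\eta\in\R^D$ with $|\eta|\le3\epsilon\la$, put
$$
l=l_\eta=\la\big[d(x)+\epsilon_1d_0(x)-c_1(t-T/2)^2\big]+\eta\cdot X,\qquad \varphi=l/\la .
$$
We fix $\epsilon_1>0$ small, and then $\epsilon>0$ much smaller. Condition \ref{c2} gives $c_1T<2R_1$ and $c_1T^2/4>R_1^2$. Together with \eqref{G0}, this shows that for some $t_0>0$, uniformly in $\eta$,
\begin{gather}
a(\pa\varphi,\pa\varphi)\ge c\ \mbox{ on }\overline Q,\qquad a(\pa\varphi,\nu)\le-c\ \mbox{ on }\Sigma\setminus\Sigma_0,\label{w1}\\
\varphi\le0\ \mbox{ if }t\notin(t_0,T-t_0),\qquad \varphi\ge c\ \mbox{ if }|t-T/2|\le t_0.\label{w2}
\end{gather}
The term $\epsilon_1d_0$ provides the strict sign on $\Sigma\setminus\Sigma_0$.

Let $\mathcal U$ be the space of $u\in C([0,T];H_0^1(G))\cap C^1([0,T];L^2(G))$ which vanish near $t=0$ and $t=T$ and satisfy $Pu\in L^2(Q)$. We write
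$$
\|u\|_{1,l}^2=\|e^l\pa u\|^2+\la^2\|e^lu\|^2,\qquad
\cN(\eta)^2=\|e^{l_\eta}Pu\|^2+\la\|e^{l_\eta}\pa_\nu u\|^2_{\Sigma_0}.
$$
The next lemma is the usual Carleman estimate. We include the proof because we need all five terms on its left side.

\begin{lemma}\label{carl}
Let $u\in\mathcal U$, $|\eta|\le3\epsilon\la$, $v=e^lu$ and $\mathcal Sv=-Pv+a(\pa l,\pa l)v$. Then
$$
\la\|\pa v\|^2+\la^3\|v\|^2+\la\|\pa_\nu v\|_\Sigma^2+\|\mathcal Sv\|^2+\|a(\pa l,\pa v)\|^2\le C\cN(\eta)^2 .
$$
In particular, $\la^{1/2}\|u\|_{1,l}\le C\cN(\eta)$.
\end{lemma}

\begin{proof}
We may take $N=1$. By mollification in $t$ and elliptic regularity, we may also assume $u\in H^2(Q)$. Let $Y$ be the $C^1$ vector field $a\,\pa\varphi$, and define the quadratic form
$$
\mathcal H(\xi,\xi)=2a^{\alpha\alpha'}(\pa_{\alpha'}Y^{\alpha''})\xi_\alpha\xi_{\alpha''}-(Ya^{\alpha\alpha'})\xi_\alpha\xi_{\alpha'} .
$$
Differentiation gives $Y\big(a(\pa\varphi,\pa\varphi)\big)=\mathcal H(\pa\varphi,\pa\varphi)$. For a smooth function $\psi$, put $\sigma=\operatorname{div}Y-\psi$ and $\mathcal Av=-2\la Yv-\la\psi v$. Then
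\begin{equation}\label{split}
-e^lPu=\mathcal Sv+\mathcal Av-\la\sigma v .
\end{equation}
Since $\pa v=\nu\,\pa_\nu v$ on $\Sigma$, integration by parts yields
\begin{align*}
\la^{-1}\int_Q\mathcal Sv\,\mathcal Av
={}&\int_Q\Big[(\mathcal H-\sigma a)(\pa v,\pa v)+\la^2(\mathcal H+\sigma a)(\pa\varphi,\pa\varphi)v^2+a(\pa\psi,\pa v)v\Big]\\
&-\int_\Sigma a(\nu,\nu)\,a(\pa\varphi,\nu)|\pa_\nu v|^2 .
\end{align*}
If $\epsilon_1=0$ and $\eta=0$, Condition \ref{c1} says that $\mathcal H(\xi,\xi)\ge\mu_0\sum b^{ij}\xi_i\xi_j-4c_1\xi_0^2$. Choose $\psi$ so that $4c_1<\sigma<\mu_0$ on $\overline Q$ in this case. Then $\sigma>0$ and $\mathcal H-\sigma a$ is positive definite. Both facts persist, uniformly, for small $\epsilon_1$ and $\epsilon$. By \eqref{w1} we also have $(\mathcal H+\sigma a)(\pa\varphi,\pa\varphi)\ge c$. Therefore
$$
\int_Q\mathcal Sv\,\mathcal Av\ge c\big(\la\|\pa v\|^2+\la^3\|v\|^2+\la\|\pa_\nu v\|^2_\Sigma\big)-C\la\|\pa_\nu v\|_{\Sigma_0}^2 .
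$$
Now expand $\|\mathcal Sv+\mathcal Av\|^2$, use \eqref{split}, and absorb the terms $C\la^2\|v\|^2$.
\end{proof}

The following lemma controls a damped stochastic wave for all the weights at once.

\begin{lemma}\label{noise}
Let $k=C_0\la$, where $C_0$ is a sufficiently large constant. Given $H\in L^2_\cF(0,T;L^2(G))$, let $w$ solve
$$
dw_t-\sum_{i,j}(b^{ij}w_{x_i})_{x_j}dt+(2kw_t+k^2w)dt=H\,dB(t)
$$
with zero initial and Dirichlet data. There is a random variable $\mathcal R\ge0$ with $\E\mathcal R\le C\E\|H\|^2$ such that, almost surely, for all $|\eta|\le\epsilon\la$,
$$
\la\|w\|_{1,l}^2+\|e^l\pa_\nu w\|_\Sigma^2\le C\la\|e^lH\|^2+\mathcal R .
$$
\end{lemma}

\begin{proof}
Fix $\eta$ and denote the left side by $Z_\eta$. Suppose first that $H$ takes values in the span of finitely many Dirichlet eigenfunctions of the elliptic operator. Then so does $w$, which justifies the computations below. Put $y=w_t+kw$, so that
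$$
dw=(y-kw)dt,\qquad dy=\Big[\sum_{i,j}(b^{ij}w_{x_i})_{x_j}-ky\Big]dt+HdB .
$$
Let $\mathbf n\in C^1(\overline G;\R^n)$ extend $\nu$, and set
$$
e_0=\int_Ge^{2l}\Big(|y|^2+\sum_{i,j}b^{ij}w_{x_i}\cdot w_{x_j}+k^2|w|^2\Big),\qquad e_1=\int_Ge^{2l}y\cdot(\mathbf n\cdot\nabla w),
$$
and $I(t)=\int_0^t|e^lH|_{L^2(G)}^2ds$. It\^o's formula and integration by parts give
\begin{align*}
de_0&\le(C\la-k)e_0\,dt+dI+2(e^{2l}y,H)_{L^2(G)}dB,\\
de_1&\ge\big(c|e^l\pa_\nu w|^2_{L^2(\Gamma)}-Cke_0\big)dt+(e^{2l}\mathbf n\cdot\nabla w,H)_{L^2(G)}dB,
\end{align*}
with constants independent of $C_0\ge1$. Fix $C_0$ large. For suitable small $c',c''>0$, we have $e_0-c'e_1\approx e_0$, and the continuous process
$$
J(t)=e_0-c'e_1+c''\int_0^t\big(ke_0+|e^l\pa_\nu w|_{L^2(\Gamma)}^2\big)ds
$$
satisfies $dJ\le dI+dM$. Here $M$ is a continuous local martingale with $d\langle M\rangle\le CJ\,dI$. Put $J^*=\sup_{[0,T]}J$. Then $Z_\eta\le CJ^*$, and the Burkholder--Davis--Gundy inequality gives $\E J^*\le C\E I(T)$.

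We now use a distribution function argument in the manner of Burkholder \cite{Bu}. Let $s>0$ and $A\ge4$, and suppose that $AI(T)\le s<J^*$. Between the first times at which $J$ reaches $s/2$ and $s$, the process $M$ increases by at least $s/4$, while $\langle M\rangle$ increases by at most $Cs^2/A$. The exponential martingale inequality, applied conditionally at the first of these times, gives
$$
\mathbb P\big(AI(T)\le s<J^*\big)\le e^{-cA}\,\mathbb P(J^*\ge s/2).
$$
Integrating in $s$, we obtain $\E(J^*-AI(T))_+\le Ce^{-cA}\E I(T)$. Since $|l|\le C\la$, taking for $A$ a large multiple of $\la$ gives
\begin{equation}\label{plus}
\E\big(Z_\eta-C\la\|e^lH\|^2\big)_+\le\la^{-D}\E\|H\|^2 .
\end{equation}
By linearity and the bound $\E Z_\eta\le C\E\|e^lH\|^2$, this extends to every $H$.

Finally, choose a $1$-net of $\{|\eta|\le\epsilon\la\}$ with at most $C\la^D$ points. If $|\eta-\eta'|\le1$, then $e^{l_\eta}\approx e^{l_{\eta'}}$ on $\overline Q$. We may thus take for $\mathcal R$ a constant multiple of the sum, over the net, of the positive parts in \eqref{plus}.
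\end{proof}

We end this section with two known results. The first is Wolff's lemma, which is also stated in \cite[Lemma 2.1]{CET}.

\begin{lemma}[{\cite[Lemma 1]{Wo}}]\label{wolff}
Let $\mathfrak n\neq0$ be a finite positive measure with compact support in $\R^D$, let $d\mathfrak n_k=e^{k\cdot X}d\mathfrak n$, and let $\mathcal B\subset\R^D$ be a convex body. There are points $k_j\in\mathcal B$ and pairwise disjoint convex bodies $E_j$ such that
$$
\mathfrak n_{k_j}\big(\R^D\setminus(1+s)E_j\big)\le\tfrac12e^{-s/C_W}\mathfrak n_{k_j}(\R^D)\quad(s\ge0),\qquad \sum_j|E_j|^{-1}\ge C_W^{-1}|\mathcal B| .
$$
Here $(1+s)E_j$ is the dilate of $E_j$ about its barycentre, and $C_W$ depends only on $D$.
\end{lemma}

The second is a case of H\"ormander's multiplier theorem.

\begin{lemma}[{\cite[Theorem 1.11]{Ho}}]\label{mult}
Let $2<r<\infty$ and $1/s=1/2-1/r$. If $m$ is a positive measurable function on $\R^D$ and $|\{m\le M\}|\le AM^r$ for all $M>0$, then
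$$
|v|_{L^s(\R^D)}\le C(D,r)A^{1/r}|m\hat v|_{L^2(\R^D)} .
$$
\end{lemma}

By Minkowski's inequality, this holds for $\R^N$-valued $v$ with the same constant.

\section{Proof of Theorem \ref{t1}}

We begin with two deterministic propositions. In both, $n+1\le r<\infty$ and $1/s=1/2-1/r$.

\begin{proposition}\label{p1}
Let $u\in\mathcal U$ and $|\eta|\le\epsilon\la$. Let $\cK\subset\{|\kappa|\le\epsilon\la\}$ be a solid ellipsoid centred at $0$. Suppose that, for some $X_*\in\R^D$ and $\cN_*\ge0$,
\begin{equation}\label{conc}
e^{-\kappa\cdot X_*}\cN(\eta+\kappa)\le\cN_*\qquad\mbox{for all }\kappa\in2\cK .
\end{equation}
Then $v=e^{l_\eta}u$ satisfies
$$
|v|_{L^s(Q)}\le C\big(\la^{D-\beta(r)}|\cK|^{-1}\big)^{1/r}\cN_* .
$$
\end{proposition}

\begin{proof}
{\bf Step 1.} We first show that
\begin{equation}\label{first}
\|a(\kappa,\pa v)\|+\|a(\kappa,\pa l)v\|\le C\cN_*\qquad(\kappa\in\cK).
\end{equation}
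This is an analogue of H\"ormander's inequality for the derivatives of a constant coefficient symbol \cite{Ho55}.

Put $F(j)=a(\pa l+j\kappa,\pa v+j\kappa v)$. The last term in Lemma \ref{carl}, for the weight $l_{\eta+j\kappa}$, and \eqref{conc} give
$$
\|e^{j\kappa\cdot(X-X_*)}F(j)\|\le C\cN_*\qquad(j=0,\pm1,\pm2).
$$
As $F$ is a quadratic polynomial in $j$, we have $\pm2F'(0)=-3F(0)+4F(\pm1)-F(\pm2)$. Use the upper sign where $\kappa\cdot(X-X_*)\ge0$ and the lower sign elsewhere. The exponential factors involved are then at least $1$, and so
$$
\|a(\kappa,\pa v)+a(\kappa,\pa l)v\|=\|F'(0)\|\le C\cN_* .
$$
The cross term in the square of the left side equals $-\int_Q\operatorname{div}\big(a(\kappa,\pa l)\,a\kappa\big)|v|^2$. Its modulus is at most $C\la^3\|v\|^2\le C\cN_*^2$. This proves \eqref{first}.

\medskip
{\bf Step 2.} We localize and freeze the coefficients. Let $\kappa_1,\dots,\kappa_D$ be the semi-axis vectors of $\cK$. Cover $\overline Q$ by balls $O_j$ of radius $\la^{-1/2}$, with centres $X_j\in\overline Q$ and bounded overlap. Take $\chi_j\in C_0^\infty(O_j)$ with $\sum\chi_j=1$ on $\overline Q$ and $|\pa^\alpha\chi_j|\le C\la^{|\alpha|/2}$ for $|\alpha|\le2$. Define
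\begin{align*}
\cN_j^2={}&\int_{O_j\cap Q}\Big(\la|\pa v|^2+\la^3|v|^2+|\mathcal Sv|^2+|a(\pa l,\pa v)|^2\Big)+\la\int_{O_j\cap\Sigma}|\pa_\nu v|^2\\
&+\sum_{i=1}^D\int_{O_j\cap Q}\Big(|a(\kappa_i,\pa v)|^2+|a(\kappa_i,\pa l)v|^2\Big).
\end{align*}
By Lemma \ref{carl} and \eqref{first}, $\sum_j\cN_j^2\le C\cN_*^2$.

Fix $j$. Let $v_j\in H^1(\R^D)$ be the extension of $\chi_jv$ by zero, and put
$$
\bar a=a(X_j),\qquad \zeta=\pa l(X_j),\qquad \bar q=\bar a(\zeta,\zeta).
$$
By \eqref{w1}, $\bar q\approx\la^2$. On $O_j\cap Q$ we have $|a-\bar a|\le C\la^{-1/2}$ and $|\pa l-\zeta|\le C\la^{1/2}$. Also $|\zeta|+|\kappa_i|\le C\la$. In the expressions of order at most one, freezing the coefficients and commuting with $\chi_j$ therefore cost at most $C(\la^{1/2}|\pa v|+\la^{3/2}|v|)$. Hence
\begin{equation}\label{fr1}
\begin{aligned}
&\la^{1/2}\|\pa v_j\|+\la^{3/2}\|v_j\|+\|\bar a(\zeta,\pa v_j)\|\\
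&\qquad+\sum_i\big(\|\bar a(\kappa_i,\pa v_j)\|+\|\bar a(\kappa_i,\zeta)v_j\|\big)\le C\cN_j .
\end{aligned}
\end{equation}
Likewise $\|\mathcal S(\chi_jv)\|\le C\cN_j$. For $\psi\in C_0^\infty(\R^D;\R^N)$, Green's formula gives
\begin{align*}
\int_{\R^D}\big[\bar qv_j\cdot\psi-\bar a(\pa v_j,\pa\psi)\big]
={}&\int_Q\mathcal S(\chi_jv)\cdot\psi-\int_\Sigma a(\nu,\nu)\chi_j\pa_\nu v\cdot\psi\\
&+\int_Q\big[(\bar q-a(\pa l,\pa l))v_j\cdot\psi+(a-\bar a)(\pa v_j,\pa\psi)\big].
\end{align*}
By the trace inequality, $\la^{-1/2}\|\psi\|_\Sigma\le C(\|\psi\|+\la^{-1}\|\pa\psi\|)$. So the right side is bounded in modulus by $C\cN_j(\|\psi\|+\la^{-1}\|\pa\psi\|)$. Combining this with \eqref{fr1} and Plancherel's theorem, we find
\begin{equation}\label{mv}
|m\hat v_j|_{L^2(\R^D)}\le C\cN_j,
\end{equation}
where
$$
m(\xi)=\la^{1/2}(\la+|\xi|)+\sum_i\big(|\bar a(\kappa_i,\xi)|+|\bar a(\kappa_i,\zeta)|\big)+|\bar a(\zeta,\xi)|+\frac{\la|\bar a(\xi,\xi)-\bar q|}{\la+|\xi|}.
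$$

\medskip
{\bf Step 3.} We estimate the measure of $Z=\{m\le M\}$. Suppose that $Z\ne\emptyset$. Then $M\ge\la^{3/2}$, and $Z\cup\{\zeta\}$ lies in the symmetric convex set
$$
\mathcal C=\Big\{\xi:\ \sum_i|\bar a(\kappa_i,\xi)|\le M\Big\},\qquad|\mathcal C|\le CM^D|\cK|^{-1}.
$$
Moreover,
\begin{equation}\label{two}
|\bar a(\zeta,\xi)|\le M,\qquad|\bar a(\xi,\xi)-\bar q|\le M^2\la^{-3/2}\qquad(\xi\in Z).
\end{equation}
For $(s_1,s_2)\in[1,2]\times[0,1]$, the set $s_1Z+s_2\zeta$ lies in $3\mathcal C$ and has measure at least $|Z|$. By Fubini's theorem,
$$
|Z|\le\int_{3\mathcal C}\big|\{(s_1,s_2)\in[1,2]\times[0,1]:\ \xi'\in s_1Z+s_2\zeta\}\big|\,d\xi' .
$$
If $\xi'\in s_1Z+s_2\zeta$, then \eqref{two} gives
$$
|\bar a(\zeta,\xi')-s_2\bar q|\le2M,\qquad|\bar a(\xi'-s_2\zeta,\xi'-s_2\zeta)-s_1^2\bar q|\le4M^2\la^{-3/2}.
$$
For fixed $\xi'$, the first inequality confines $s_2$ to an interval of length $CM\la^{-2}$. For fixed $\xi'$ and $s_2$, the second confines $s_1$ to an interval of length $CM^2\la^{-7/2}$. Thus
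$$
M^{-r}|Z|\le C|\cK|^{-1}M^{D-r}\min(1,M\la^{-2})\min(1,M^2\la^{-7/2}).
$$
Since $r\ge D$, the maximum of the right side over $M\ge\la^{3/2}$ is attained at $\la^2$, $\la^{7/4}$ or $\la^{3/2}$. The corresponding powers of $\la$ are
$$
2(D-r),\qquad\tfrac74(D-r)-\tfrac14,\qquad\tfrac32(D-r)-1 .
$$
The largest of them is $D-\beta(r)$. Lemma \ref{mult} and \eqref{mv} now give
$$
|v_j|_{L^s}\le C\big(\la^{D-\beta(r)}|\cK|^{-1}\big)^{1/r}\cN_j .
$$
Bounded overlap and $s\ge2$ imply $|v|_{L^s}^2\le C\sum_j|v_j|_{L^s}^2$, and the proposition follows.
\end{proof}

\begin{proposition}\label{p2}
There is $c_*>0$ with the following property. If $u\in\mathcal U$ and the matrix function $V$ satisfies $\int_Q|V|^r\le c_*\la^{\beta(r)}$, then for some $\eta$ with $|\eta|\le\epsilon\la$,
\begin{equation}\label{key}
\la^{1/2}\|u\|_{1,l}\le C\|e^l(Pu-Vu)\|+C\la^{1/2}\|e^l\pa_\nu u\|_{\Sigma_0}.
\end{equation}
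\end{proposition}

\begin{proof}
We may assume that $u\ne0$. Consider the measures
$$
\mathfrak m_\eta=e^{2l_\eta}\big(|Pu|^2\,dX|_Q+\la|\pa_\nu u|^2\,d\Sigma|_{\Sigma_0}\big)
$$
on $\R^D$. Their total masses $\cN(\eta)^2$ are positive by Lemma \ref{carl}. Let $\varrho_\la$ be the uniform probability density on the ball of radius $1/\la$ about $0$. For $|\eta|\le3\epsilon\la$,
$$
\widetilde{\mathfrak m}_\eta:=e^{2\eta\cdot X}(\mathfrak m_0*\varrho_\la)\approx\mathfrak m_\eta*\varrho_\la .
$$
Apply Lemma \ref{wolff} to $\mathfrak m_0*\varrho_\la$ and $\mathcal B=\{|k|\le2\epsilon\la\}$. Write $k_j=2\eta_j$, and let $X_j$ be the barycentre of $E_j$.

A slab of width $\delta$ carries at most the fraction $C\la\delta$ of the mass of $\widetilde{\mathfrak m}_{\eta_j}$. Hence $E_j$ has width at least $c/\la$ in every direction. By John's theorem, $E_j-E_j$ lies in a centred ellipsoid $E_j'$ with $|E_j'|\le C|E_j|$. The polar of $E_j'$ then lies in the ball of radius $C\la$. Let $\cK_j$ be this polar multiplied by a small constant $c'\le1/(8C_W)$. Then
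$$
\cK_j\subset\{|\kappa|\le\epsilon\la\},\qquad\sum_j|\cK_j|\ge c\sum_j|E_j|^{-1}\ge c\la^D .
$$
If $\kappa\in2\cK_j$ and $X\in(1+\sigma)E_j$, then $|2\kappa\cdot(X-X_j)|\le(1+\sigma)/(2C_W)$. The tail bound in Lemma \ref{wolff} therefore gives
$$
\int e^{2\kappa\cdot(X-X_j)}d\widetilde{\mathfrak m}_{\eta_j}\le C\widetilde{\mathfrak m}_{\eta_j}(\R^D).
$$
So \eqref{conc} holds for $\eta_j$, $\cK_j$ and $X_j$, with $\cN_*=C\cN(\eta_j)$.

Put $\theta_j=1_{E_j}*\varrho_\la$. Then $\sum_j\theta_j\le1$ and $\int\theta_j\,d\mathfrak m_{\eta_j}\ge c\cN(\eta_j)^2$. By the first inequality and the lower bound for $\sum|\cK_j|$, there is an index $j$ with
$$
\int_Q\theta_j|V|^r\le Cc_*\la^{\beta(r)-D}|\cK_j| .
$$
Take $\eta=\eta_j$ and $v=e^lu$. H\"older's inequality and Proposition \ref{p1} give
$$
\int_Q\theta_j|Vv|^2\le\Big(\int_Q\theta_j|V|^r\Big)^{2/r}|v|_{L^s(Q)}^2\le Cc_*^{2/r}\cN(\eta)^2 .
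$$
Consequently,
$$
c\cN(\eta)^2\le\int\theta_j\,d\mathfrak m_\eta\le Cc_*^{2/r}\cN(\eta)^2+2\|e^l(Pu-Vu)\|^2+\la\|e^l\pa_\nu u\|_{\Sigma_0}^2 .
$$
For small $c_*$ we absorb the first term on the right, and Lemma \ref{carl} gives \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
There are three steps.

\medskip
{\bf Step 1.} We choose $\la$. If $p<n+1$, take $q\in(n,p)$ and write $p=(1-\theta)q+\theta(n+1)$. The number $(1-\theta)(3q/2-n)+\theta(n+1)$ tends to $\frac n2+\frac{(n+2)(p-n)}2$ as $q\downarrow n$. It therefore suffices to treat $\beta$ equal to this number. In all cases $\beta\le2p-n$. Put
$$
\la=C_1(1+r_1^2+r_2^{p/\beta}),
$$
with $C_1$ large. The constants below do not depend on $C_1$. We have
\begin{equation}\label{lam}
r_2^p\le C_1^{-\beta}\la^\beta,\qquad r_2\le\la^{2-n/p},\qquad r_0\le2\la/C_1 .
\end{equation}

We claim that, for almost every sample point, the conclusion of Proposition \ref{p2} holds with $V=b_3$. If $p\ge n+1$, apply that proposition with $r=p$. If $p<n+1$, define $M$ by $M^{n+1-q}=\la^{n+1-(3q/2-n)}$, and split $b_3=b'+b''$ with $b'=b_31_{\{|b_3|\le M\}}$. For almost every $t$,
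\begin{align*}
\int_G|b'|^{n+1}&\le r_2^pM^{n+1-p}\le C_1^{-\beta}\la^{n+1},\\
\int_G|b''|^q&\le r_2^pM^{q-p}\le C_1^{-\beta}\la^{3q/2-n}.
\end{align*}
Since $\beta(n+1)=n+1$, Proposition \ref{p2} applies to $b'$ with $r=n+1$. By \eqref{GN}, $\|e^lb''u\|\le CC_1^{-\beta/q}\la^{1/2}\|u\|_{1,l}$. The left side of \eqref{key} absorbs this term, which proves the claim.

\medskip
{\bf Step 2.} We derive an estimate along sample paths. Let $w$ and $\mathcal R$ be given by Lemma \ref{noise} with $H=b_4z+g$. Take $\chi\in C_0^\infty(0,T)$ equal to $1$ on $[t_0,T-t_0]$, and put $u=\chi(z-w)$. The stochastic integrals in the equations for $z$ and $w$ cancel. Almost surely, therefore, $u\in\mathcal U$ and
\begin{align*}
Pu-b_3u={}&\chi\big(b_1z_t+b_2\cdot\nabla z+f+b_3w+2kw_t+k^2w\big)\\
&+2\chi'(z-w)_t+\chi''(z-w).
\end{align*}
Fix a sample point at which this identity, Step 1 and Lemma \ref{noise} hold. Choose $\eta$ for which \eqref{key} holds with $V=b_3$. Write $\mathcal D=\|\pa_\nu z\|_{\Sigma_0}+\|f\|+\|g\|$.

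By \eqref{GN} and \eqref{lam}, $\|e^lb_3w\|\le C\la\|w\|_{1,l}$. By \eqref{w2}, $e^l\le1$ wherever $\chi\ne1$. Using \eqref{key} and $z=u+\chi w+(1-\chi)z$, we get
\begin{align*}
\la^{1/2}\|z\|_{1,l}\le{}&Cr_1\|z\|_{1,l}+C\big(\la\|w\|_{1,l}+\la^{1/2}\|e^l\pa_\nu w\|_\Sigma\big)\\
&+C\la^{3/2}|z|_{H^1(Q)}+e^{C\la}\mathcal D .
\end{align*}
By Lemma \ref{noise}, the expression in parentheses is at most
$$
C\la\|e^lH\|+C(\la\mathcal R)^{1/2}\le Cr_1\|z\|_{1,l}+e^{C\la}\|g\|+C(\la\mathcal R)^{1/2}.
$$
Since $r_1^2\le\la/C_1$, the terms containing $r_1$ can be absorbed. The second part of \eqref{w2} then gives, almost surely,
\begin{equation}\label{path}
e^{2c\la}\int_{T/2-t_0}^{T/2+t_0}\!\int_G|\pa z|^2dxdt\le C\la^2|z|^2_{H^1(Q)}+C\mathcal R+e^{C\la}\mathcal D^2 .
\end{equation}
This inequality does not contain $\eta$, so we need no measurable choice of $\eta$.

\medskip
{\bf Step 3.} We take expectations in \eqref{path}. Note that $\E\mathcal R\le C\la\E\|z\|^2+C\E\|g\|^2$. Applying Poincar\'e's inequality, and Lemma \ref{energy} on both sides, we obtain
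$$
e^{2c\la-Cr_0}\mathcal E(0)\le C\la^2e^{Cr_0}\mathcal E(0)+e^{C\la}\E\mathcal D^2 .
$$
As $r_0\le2\la/C_1$ and $\la\ge C_1$, the first term on the right is absorbed once $C_1$ is large. Thus $\mathcal E(0)\le e^{C\la}\E\mathcal D^2$, which is \eqref{obs} with $\gamma=p/\beta$.
\end{proof}

\section{Proof of Theorem \ref{t2}}

After a translation and a dilation of $(t,x)$, we may assume that $G$ contains the closed unit ball. Write $\Box=\pa_t^2-\Delta$ and $\cQ=[0,T]\times\{|x|\le1\}$. Pointwise inequalities between functions are understood on $\cQ$. We identify $\mathbb C$ with $\R^2$, and put
$$
\vartheta=e^{-\la|x|^2},\qquad\mu=\la^{3/4},\qquad h=\la^{-1/4},\qquad\ell=h/1000,\qquad L=\log\la .
$$
Thus $\la h=\mu$ and $\mu h=\la h^2=\la^{1/2}$.

We construct a nowhere vanishing vector $u$ of size $\vartheta e^{o(\la)}$, for which $|\Box u|/|u|$ is of order $\la^{3/2}$ only near a sparse family of two dimensional planes in space-time. The components concentrated near these planes are a vector version of Meshkov's construction \cite{Me}. Their tails are covered by beams of much higher frequency. Hiding the errors of one wave under another is an idea used in \cite{Me}, and for the wave operator by Alinhac and Baouendi \cite{AB}.

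\medskip
{\bf Step 1. A Meshkov type vector.} Let $\chi$ be a smooth radial function with $0\le\chi\le1$, supported in the open unit ball and equal to $1$ on the ball of radius $3/4$. We use the same profile in every dimension. For $\zeta\in\mathbb C$ and $\zeta_0\in\la^{-1/2}(\mathbb Z+i\mathbb Z)$, consider
$$
\chi\big(\la^{1/2}(\zeta-\zeta_0)\big)\exp\big(\la|\zeta_0|^2-2\la\overline{\zeta_0}\zeta\big).
$$
The exponential is harmonic and has modulus $e^{\la|\zeta-\zeta_0|^2-\la|\zeta|^2}$. Sum these functions over each of the four parity classes of the lattice. Within a class the supports are disjoint, and at every point at least one cutoff equals $1$. We obtain $\mathsf w:\mathbb C\to\mathbb C^4$ with
$$
|\mathsf w|\approx e^{-\la|\zeta|^2},\qquad|\nabla\mathsf w|+\la^{-1/2}|\Delta\mathsf w|\le C(\la|\zeta|+\la^{1/2})e^{-\la|\zeta|^2}.
$$
Let $\rho=|(x_2,\dots,x_n)|$ and $\chi_1=\chi(\la^{1/2}\rho)$, and define
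$$
\mathbf w_\la(x)=\big((1-\chi_1)\mathsf w(x_1+i\rho),\ \chi_1\mathsf w(x_1+ix_2)\big)\in\mathbb C^8 .
$$
On functions of $(x_1,\rho)$ the Laplacian is $\pa_{x_1}^2+\pa_\rho^2+(n-2)\rho^{-1}\pa_\rho$. We have $\rho^{-1}\le C\la^{1/2}$ where $\chi_1\ne1$, and $\la\rho^2\le1$ where $\chi_1\neq0$. Hence
\begin{equation}\label{W}
|\mathbf w_\la|\approx\vartheta,\qquad|\nabla\mathbf w_\la|+\la^{-1/2}|\Delta\mathbf w_\la|\le C(\la|x|+\la^{1/2})\vartheta .
\end{equation}

\medskip
{\bf Step 2. Waves concentrated near planes.} Let $\mathbf e_1$ be the first basis vector of $\R^n$. Let $\{\omega_j\}$ be a maximal $\ell$-separated subset of the unit sphere of $\mathbf e_1^\perp$; it has at most $Ch^{2-n}$ elements. For $m\in\mathbb Z$, put
\begin{gather*}
\Pi_j=\operatorname{span}(\mathbf e_1,\omega_j),\qquad\delta_j(x)=\operatorname{dist}(x,\Pi_j),\qquad\tau_m(X)=t-hx_1-m\ell,\\
\delta(X)=\min_{j,m}(\tau_m^2+\delta_j^2)^{1/2},\qquad S=\{X\in\cQ:\ \mu\delta(X)\le L\}.
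\end{gather*}
Since $\min_j\delta_j\le\ell\rho$, we have $\delta\le2\ell=h/500$ on $\cQ$.

For fixed $t$, the points of the unit ball with $\min_m|\tau_m|\le L/\mu$ lie in at most $C$ slabs, each of width $2L\la^{-1/2}$ in $x_1$. So every time slice $S_t$ of $S$ satisfies
\begin{equation}\label{vol}
|S_t|\le CL\la^{-1/2}\,h^{2-n}(L/\mu)^{n-2}=CL^{n-1}\la^{-(n-1)/2}.
\end{equation}

With $\chi_2=\chi(\la^{1/2}\rho/2)$, define
$$
\Phi_1=\sum_me^{-\mu^2\tau_m^2},\qquad\Phi_2=\chi_2+(1-\chi_2)\sum_je^{-\mu^2\delta_j^2},\qquad\mathbf K=\Phi_1\Phi_2\mathbf w_\la .
$$
Then $|\mathbf K|\ge c\vartheta e^{-\mu^2\delta^2}$. Let $\widetilde\Phi_i$ be obtained from $\Phi_i$ by replacing each Gaussian $e^{-s^2}$ with $(1+s^2)e^{-s^2}$.

In the region $1\le\la^{1/2}\rho\le2$ we have $\mu\rho\approx1/\ell$. By the choice of the $\omega_j$, the sums over $j$ in $\Phi_2$ and $\widetilde\Phi_2$ are comparable to $1$ there. Using also $\pa_\rho\delta_j^2=2\delta_j^2/\rho$, we find
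\begin{gather*}
|\Box\Phi_1|\le C\mu^2\widetilde\Phi_1,\qquad|\pa_{x_1}\Phi_1|\le C\la^{1/2}\widetilde\Phi_1,\\
|\Delta\Phi_2|\le C\mu^2\widetilde\Phi_2,\qquad|\pa_\rho\Phi_2|\le C\la^{1/2}\widetilde\Phi_2 .
\end{gather*}
The function $\Phi_1$ depends only on $(t,x_1)$, and $\Phi_2$ only on $(x_2,\dots,x_n)$. Where $\nabla\Phi_2\ne0$, the vector $\mathbf w_\la$ depends only on $(x_1,\rho)$. So the only cross terms in $\Box\mathbf K$ involve $\pa_{x_1}\Phi_1\,\pa_{x_1}\mathbf w_\la$ and $\pa_\rho\Phi_2\,\pa_\rho\mathbf w_\la$. By \eqref{W},
$$
|\Box\mathbf K|\le C\la^{3/2}\vartheta\,\widetilde\Phi_1\widetilde\Phi_2 .
$$
On $S$ we have $\Phi_i\ge e^{-L^2}$, while the terms with $|s|>2L$ contribute at most $\la^Ce^{-3L^2}$ to $\widetilde\Phi_i$. Thus $\widetilde\Phi_i\le CL^2\Phi_i$ on $S$. It follows that
\begin{equation}\label{K}
|\Box\mathbf K|\le C\la^{3/2}L^4|\mathbf K|\ \mbox{ on }S,\qquad|\Box\mathbf K|\le\la^C\vartheta e^{-\mu^2\delta^2}\ \mbox{ on }\cQ .
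\end{equation}

Near $x=0$ we also use $\mathbf K_0=e^{4\la h^2}\mathbf w_{2\la}$. By \eqref{W}, $|\mathbf K_0|\approx\vartheta e^{\la(4h^2-|x|^2)}$ and
\begin{equation}\label{K0}
|\Box\mathbf K_0|\le
\begin{cases}C\la^{5/4}|\mathbf K_0|,&|x|\le3h,\\ C\la^{3/2}e^{-5\la^{1/2}}\vartheta,&|x|\ge3h.\end{cases}
\end{equation}
Put
$$
\Theta=\vartheta\big(e^{-\mu^2\delta^2}+e^{\la(4h^2-|x|^2)}\big),\qquad\mbox{so that}\quad\Theta\le C(|\mathbf K|+|\mathbf K_0|).
$$

\medskip
{\bf Step 3. A beam along a light ray.} For $Y=(t_Y,y)$, let
$$
\varpi_Y(t,x)=1_{\{|t-t_Y|\le\la^{-2}\}}\,e^{-\la^2|x-y|}.
$$
On bounded sets, $\log\vartheta$ and $\log\Theta$ are Lipschitz with constant $C\la^{3/2}$. So, for $Y$ in a fixed bounded set,
\begin{equation}\label{bump}
\vartheta(y)\varpi_Y\le C\vartheta,\qquad\Theta(Y)\varpi_Y\le C\Theta .
\end{equation}

Consider a segment in a fixed bounded set, with endpoints $Y_1,Y_2$, lying on a line $x=x_*+t\omega$ with $|\omega|=1$. Let $\Lambda=\la^8$ and
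$$
A=\exp\Big(-\sqrt{1+\la^4|x-x_*-t\omega|^2}\Big),\qquad U_0=\Big(A+\frac{t\,\Box A}{2i\Lambda}\Big)e^{i\Lambda(\omega\cdot x-t)} .
$$
We have $|\pa^\alpha A|\le C_\alpha\la^{2|\alpha|}A$ and $(\pa_t+\omega\cdot\nabla)A=0$. Hence
$$
|U_0|\approx A,\qquad|\Box U_0|=\frac{|\Box(t\,\Box A)|}{2\Lambda}\le CA .
$$
Multiply $U_0$ by a cutoff in $t$, varying on the scale $\la^{-2}$, which equals $1$ on the time interval of the segment and vanishes outside its $\la^{-2}$-neighbourhood. We call the result $U$ the beam of the segment. It satisfies
\begin{equation}\label{beam}
\begin{aligned}
|\Box U|&\le C|U|+C\la^{10}(\varpi_{Y_1}+\varpi_{Y_2}),\\
|\pa^\alpha U|&\le C\la^{24}(|U|+\varpi_{Y_1}+\varpi_{Y_2})\qquad(|\alpha|\le3).
\end{aligned}
\end{equation}
Moreover, $|U|\ge c\varpi_Y$ for every point $Y$ of the segment whose time is at least $\la^{-2}$ away from both ends.

\medskip
{\bf Step 4. Choice of the beams.} Take a $\la^{-2}$-net of $\cQ$ with at most $C\la^{2n+2}$ points. To each net point $X=(t,x)$ with $|x|>2h$ and $\delta(X)>1/\mu$ we attach three beams, as follows.

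Write $\delta=\delta(X)$, and let $j,m$ attain the minimum that defines it. Decompose $y\in\R^n$ as $y'+y''$, with $y'\in\Pi_j$ and $y''\perp\Pi_j$. Choose a unit vector $\mathbf e\in\Pi_j$ orthogonal to $x$. The first segment has endpoints $X\pm4\delta(1,\mathbf e)$. If $Y=(t_Y,y)$ is either endpoint and $\tau=\tau_m(Y)$, then
$$
|y|^2=|x|^2+16\delta^2,\qquad|y''|\le\delta,\qquad2\delta\le|\tau|\le6\delta,\qquad|y'|\ge h .
$$

Through each endpoint $Y$ we draw one more segment. Choose a unit vector $\mathbf e'\in\Pi_j$ with $\mathbf e'\cdot y=-h$. For $q>0$, let $Y^-$ be the point with spatial part $y^-=y'-q\mathbf e'$ and $\tau_m(Y^-)=0$. Then $\delta(Y^-)=0$ and
$$
Y-Y^-=\big(\tau+hq\,\mathbf e'\cdot\mathbf e_1,\ q\mathbf e'+y''\big).
$$
This vector is timelike for $q=|\tau|/2$ and spacelike for $q=2|\tau|$. Fix an intermediate $q$ for which it is null. Put $\varrho=|y-y^-|$ and $\omega=(y-y^-)/\varrho$. Since $|y''|\le\delta\le q$ and $\delta\le h/500$,
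$$
\delta\le q\le\varrho\le\sqrt2\,q\le17\delta,\qquad\omega\cdot y=\frac{-qh+|y''|^2}{\varrho}\in[-h,-h/2].
$$
Continue the ray from $Y^-$ through $Y$ to the point $Y^+$ with spatial part $y^+=y+h\omega/2$. Then
\begin{align*}
|y^-|^2&\le|x|^2+34h\delta+305\delta^2\le|x|^2+35h\delta,\\
|y^+|^2&\le|x|^2+16\delta^2-h^2/4\le|x|^2-h^2/5 .
\end{align*}
Therefore the number $\alpha_X=\vartheta(x)e^{-35\mu\delta}$ satisfies
\begin{equation}\label{ends}
\alpha_X\le\vartheta(y^-)\le\Theta(Y^-),\qquad\alpha_X\le e^{-\la^{1/2}/5}\vartheta(y^+).
\end{equation}

Let $\varepsilon=\la^{-2n-12}$. Multiply the beam of the first segment by $\varepsilon^2\alpha_X$, and the beams of the two segments $[Y^-,Y^+]$ by $\varepsilon\alpha_X$. Let $\mathbf U$ be the vector whose components are all these functions, for all the selected $X$. It takes values in $\R^M$, with $M\le C\la^{2n+2}$. Put $\Xi=|\mathbf U|+\Theta$.

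Within distance $\la^{-2}$ of a selected net point $X$, its first beam gives $|\mathbf U|\ge c\varepsilon^2\alpha_X$. Within that distance of any other net point, $\Theta\ge c\vartheta$. Since $35\mu\delta\le0.07\la^{1/2}$, we obtain, on all of $\cQ$,
\begin{equation}\label{floor}
\Xi\ge c\varepsilon^2\vartheta e^{-35\mu\delta}\ge e^{-\la^{1/2}/5}\vartheta .
\end{equation}

Now consider the errors at the ends of the segments. The beam of $[Y^-,Y^+]$ passes through $Y$, so $\varepsilon^2\alpha_X\varpi_Y\le C\varepsilon|\mathbf U|$. By \eqref{bump}, \eqref{ends} and \eqref{floor}, also $\varepsilon\alpha_X\varpi_{Y^\pm}\le C\varepsilon\Xi$. As $\la^{10}\varepsilon M\le C$, summing \eqref{beam} over the components gives
\begin{equation}\label{U}
|\Box\mathbf U|\le C\Xi,\qquad|\pa^\alpha\mathbf U|\le C\la^{24}\Xi\quad(|\alpha|\le3).
\end{equation}
In particular, $\log\Xi$ is Lipschitz on $\cQ$ with constant $C\la^{24}$.

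\medskip
{\bf Step 5. Reduction to a fixed number of components.} Let $N_1=4(n+1)(n+27)+1$, and let $\cG$ be an $N_1\times M$ matrix of independent standard Gaussian variables. For a fixed $\xi\in\R^M$, the inequalities
$$
\la^{-1/4}|\xi|\le|\cG\xi|\le\la^{1/4}|\xi|
$$
fail with probability at most $C\la^{-N_1/4}$. By Markov's inequality, $|\cG|\le\la^{n+2}$ with probability tending to $1$.

Take a $\la^{-n-27}$-net of $\cQ$ with at most $C\la^{(n+1)(n+27)}$ points. By the union bound, we can fix a matrix $\cG$ with $|\cG|\le\la^{n+2}$ for which the above inequalities hold for the values of $\mathbf U$ and $\Box\mathbf U$ at all points of this net. By \eqref{U}, over a distance $\la^{-n-27}$ the vectors $\cG\mathbf U$ and $\cG\Box\mathbf U$ vary by at most $C\la^{-1}\Xi$, while $\Xi$ and $\Theta$ change by bounded factors. Hence, on all of $\cQ$,
\begin{equation}\label{proj}
|\cG\mathbf U|+\Theta\ge c\la^{-1/4}\Xi,\qquad|\Box\cG\mathbf U|\le C\la^{1/4}\Xi .
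\end{equation}

\medskip
{\bf Step 6. The potential and the solution.} Put $N=32+N_1$ and
$$
u=(\mathbf K,\mathbf K_0,\cG\mathbf U):\cQ\to\R^N .
$$
By \eqref{floor} and \eqref{proj},
$$
|u|\ge\la^{-C}\vartheta e^{-35\mu\delta},\qquad|\Box\cG\mathbf U|\le C\la^{1/2}|u| .
$$
Outside $S$ we have $\mu^2\delta^2-35\mu\delta\ge L^2/2$, so \eqref{K} gives $|\Box\mathbf K|\le|u|$ there. Similarly, \eqref{K0} gives $|\Box\mathbf K_0|\le|u|$ for $|x|\ge3h$.

Define $V_\la=(\Box u)u^\top/|u|^2$ on $\cQ$, and $V_\la=0$ elsewhere. Then $\Box u=V_\la u$ on $\cQ$ and
$$
|V_\la|\le C\big(\la^{1/2}+\la^{5/4}1_{\{|x|\le3h\}}+\la^{3/2}L^41_S\big).
$$
By \eqref{vol}, for every $t$ and $p\ge n$,
$$
|V_\la(t)|_{L^p(G)}\le C\Big(\la^{\frac12}+\la^{\frac54-\frac n{4p}}+\la^{\frac32-\frac{n-1}{2p}}L^5\Big).
$$
The last term is the largest, which proves \eqref{Vnorm}.

It remains to impose the boundary condition. The centre of a beam attached to $X=(t,x)$ stays within distance $Ch$ of $x$, and its amplitude is at most $C\vartheta(x)$. Away from its centre it decays at the rate $\la^2$. Together with Step 2, this gives $|u|+|\pa u|\le e^{C\mu}\vartheta$. The function
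$$
F=\Box(\chi(x)u)-V_\la\chi(x)u
$$
is supported in $|x|\ge3/4$. Hence $\|F\|\le e^{-\la/2}$.

Let $\tilde z$ solve $\Box\tilde z=V_\la\tilde z+F$ in $Q$ with zero initial and Dirichlet data. We have $|V_\la|^{1/2}\le C\la^{3/4}L^2=o(\la)$. Lemma \ref{energy} with $p=\infty$ and the continuity of the normal derivative therefore give
$$
\|\pa_\nu\tilde z\|_\Sigma\le C\|V_\la\tilde z+F\|\le e^{-\la/3}.
$$
The function $z=\chi u-\tilde z$ solves the homogeneous problem, and $\pa_\nu z=-\pa_\nu\tilde z$. Finally, $|z(0,x)|\ge|\mathbf K_0(x)|\ge c$ for $|x|\le h$, so $|z(0)|_{H_0^1(G)}\ge c\la^{-n/8}$. This proves \eqref{small}, with room for the constants produced by the initial dilation.

If \eqref{obs} held with some $\gamma<2p/(3p-n+1)$, then \eqref{Vnorm} and \eqref{small} would give $\la/4\le o(\la)$, which is impossible. The proof of Theorem \ref{t2} is complete. \qed

\section{Further comments and open problems}

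\begin{itemize}
\item {\bf The range $p<n+4$.} Here the two theorems leave a gap. At $p=n+1$, for instance, the best exponent for systems lies between $(n+1)/(n+2)$ and $1$. Part of the loss comes from Step 2 of Proposition \ref{p1}, where freezing the coefficients costs a derivative at frequencies much larger than $\la$. At $p=n$ we have no improvement of $\gamma_0$.

\item {\bf Scalar equations.} The construction in Section 4 uses several components to keep $u$ away from zero. We do not know whether a smaller exponent is possible for a single real equation. For $p=\infty$ this question was raised in \cite{DZZ}.

\item {\bf The other coefficients.} We have kept the term $r_1^2$ of \cite{Lu}. The examples in Theorem \ref{t2} are deterministic and have no first order terms, so they give no information on the optimal dependence on $b_1$, $b_2$ and $b_4$.
\end{itemize}

\end{document}
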